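# A SPACER STEP THEOREM FOR FILTER METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The general convergence theory of filter methods asks for an efficient step at every iteration. We ask whether infinitely many efficient steps are enough, as they are for descent methods, and answer the question for the inexact restoration filter algorithm of Gonzaga, Karas and Vanti. We assume that the iterates are bounded and that the feasibility phase always succeeds, raising the objective by at most a multiple of the infeasibility. Whatever the optimality phases do, the filter then leaves open, at arbitrarily small scales, a region through which a descent step can pass. For $C^1$ data and the larger of their two filters, it follows that all accumulation points along the trust region iterations are stationary, however rare these iterations are, provided that their initial radii stay away from zero. An example in three variables shows that this conclusion admits no rate, and that it can fail for any prescribed initial radii tending to zero. With Lipschitz gradients and initial radii away from zero, a modified filter which discards certain entries reaches accuracy $\epsilon$ within $O(\epsilon^{-2-\sigma})$ trust region iterations, for every $\sigma>0$, regardless of the steps taken between them.

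## 1. Introduction

Consider the problem

$$(P)\qquad \text{minimize } f_0(x)\quad\text{subject to}\quad f_{\mathcal E}(x)=0,\quad f_{\mathcal I}(x)\le 0,$$

with finitely many continuous functions $f_i:\mathbb R^n\to\mathbb R$. Put $f_i^+=f_i$ for $i\in\mathcal E$ and $f_i^+=\max\{0,f_i\}$ for $i\in\mathcal I$. Infeasibility is measured by $h(x)=\|f^+(x)\|$, in any fixed norm.

A descent method may be mixed freely with heuristics. If infinitely many iterations apply a convergent algorithm, the others need only avoid increasing the descent function. The reliable iterations are called *spacer steps*, and the statement is the spacer step theorem; see Zangwill [18] and Luenberger [10]. It is what justifies occasional restarts, cheap steps with old derivatives, and many hybrid schemes. We ask whether filter methods have such a theorem.

**Filter algorithms.** The filter of Fletcher and Leyffer [5] replaces the descent function by a list of pairs $(\tilde f,\tilde h)$, each of which forbids the points with $f_0\ge\tilde f$ and $h\ge\tilde h$. Convergence was proved for particular step computations in [4, 6, 15]. Gonzaga, Karas and Vanti [7] combined the filter with the inexact restoration scheme of Martínez and Pilotta [11], and separated the analysis from the computation of the steps. They introduced the *filter slack* $H_k$, the least of $1$ and of the values $\tilde h$ among the entries with $\tilde f\le f_0(x^k)$. Their main hypothesis is that

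$$f_0(x^k)-f_0(x^{k+1})\ge c\sqrt{H_k}\tag{1.1}$$

at *every* iterate near a given feasible non-stationary point. The later general frameworks [8, 13, 14] also rest on such a condition. Audet and Dennis [1] allow arbitrary search steps on a mesh in their pattern search filter method, but its limit points need not satisfy the Karush-Kuhn-Tucker (KKT) conditions.

There is a reason to expect a negative answer. An inefficient iteration can leave a permanent entry with an arbitrarily small $\tilde h$, after which (1.1) guarantees almost nothing. Practical codes contain heuristics against such blocking entries [5, 16].

**Results.** We keep the feasibility phase of [7], and let the optimality phase choose any point which is not forbidden and does not increase $f_0$. Under the hypotheses (A1) and (A2) below we prove the following.

- The objective values converge to some $f^*$, and there are arbitrarily small $t>0$ such that no permanent entry ever forbids a point with $f_0<f^*-\nu t$ and $h<t$. The constant $\nu$ is explicit and optimal (Theorem 2.5).
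- For $C^1$ data and the larger filter of [7], the spacer step theorem holds. A spacer step is a trust region step whose initial radius is at least a fixed $\Delta_{\min}$ (Theorem 3.4).
- The bound $\Delta_{\min}$, adopted in [7] for simplicity, is essential. If the initial radii tend to zero, or if each is twice the last accepted radius, the iterates can converge to a non-stationary point. This happens although (1.1) holds outside an arbitrarily sparse set of iterations (Theorem 5.2).
- Five inefficient steps can make any given number of spacer steps useless. For Lipschitz gradients, a different filter update gives the bound $O(\epsilon^{-2-\sigma})$ on the number of spacer steps, for every $\sigma>0$ (Theorem 4.2).

The third item shows that the second cannot be deduced from (1.1). Our proof follows the long steps which pass over the small entries, whereas the slack measures the short steps which pass under them.

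**Structure of the paper.** Sec. 2 states the algorithm and studies the set which it forbids. Sec. 3 treats trust region and line search steps. Sec. 4 modifies the filter and proves the complexity bound. Sec. 5 contains the example.

**Hypotheses.** The algorithm generates iterates $x^k$ and restored points $z^k$.

(A1) The sequences $(x^k)$ and $(z^k)$ are infinite and lie in a compact set $X$.

(A2) There is $M>0$ such that $f_0(z^k)\le f_0(x^k)+Mh(x^k)$ for all $k$.

(A3) All the functions $f_i$, including $f_0$, are continuously differentiable.

We assume (A1) and (A2) in Secs. 2–4, and (A3) only where it is stated. For Lipschitz $f_0$, (A2) follows from $\|z^k-x^k\|=O(h(x^k))$, which is the condition placed on the feasibility phase in [7]. The algorithm does not need to know $M$.

**Optimality conditions.** Under (A3), let $A_{\mathcal E}$ and $A_{\mathcal I}$ be the constraint Jacobians. As in [7], set

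$$L(z)=\{z+d \mid A_{\mathcal E}(z)d=0,\ f_{\mathcal I}(z)+A_{\mathcal I}(z)d\le f_{\mathcal I}^+(z)\},\qquad d_c(z)=P_{L(z)}(z-\nabla f_0(z))-z,$$

where $P$ denotes orthogonal projection. A feasible point is *stationary* if it is the limit of a sequence along which $d_c\to0$. This is the condition of Martínez and Svaiter [12]. At a point satisfying the Mangasarian-Fromovitz qualification, it is equivalent to the KKT conditions [7, Lemma 1.1].

**Notation.** The norm in $\mathbb R^n$ is Euclidean. We write $f^k=f_0(x^k)$, $h^k=h(x^k)$ and $\chi^k=\|d_c(z^k)\|$.

## 2. The algorithm

Fix $\alpha\in(0,1)$ and put

$$\mu=M/\alpha,\qquad \nu=\mu+\alpha .$$

With the iterate $x^j$ we associate the value $\tilde f^j=f^j-\alpha h^j$ and the closed set

$$Q_j=\{x\mid f_0(x)\ge\tilde f^j,\ h(x)\ge(1-\alpha)h^j\}.$$

We regard the filter $F_k$ as a set of indices. It forbids $\mathcal F_k=\bigcup_{j\in F_k}Q_j$. During iteration $k$ the forbidden set is $\bar{\mathcal F}_k=\mathcal F_k\cup Q_k$.

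**ALGORITHM 2.1.** *Filter algorithm with free steps.*

Data: $x^0\in\mathbb R^n$, $F_0=\emptyset$. For $k=0,1,\dots$:

- *Feasibility phase.* If $h^k=0$, set $z^k=x^k$. Otherwise find $z^k\notin\bar{\mathcal F}_k$ with $h(z^k)<(1-\alpha)h^k$.
- *Optimality phase.* Either set $x^{k+1}=z^k$, or choose any $x^{k+1}\notin\bar{\mathcal F}_k$ with $f_0(x^{k+1})\le f_0(z^k)$.
- *Filter update.* Either *store* $k$, setting $F_{k+1}=F_k\cup\{k\}$, or set $F_{k+1}=F_k$. The index is never stored if $h^k=0$. It is always stored if $h^k>0$ and $f^{k+1}\ge f^k$.

An optimality phase on which nothing more is assumed is called a *free step*. It need not end in $L(z^k)$.

The first filter of [7] stores only the compulsory indices. We call a filter *enlarged* if, for some fixed $\varepsilon_0>0$, it stores at least every $k$ with

$$h^k>0\quad\text{and}\quad f^{k+1}\ge f^k-\min\{(h^k)^2,\varepsilon_0\}.$$

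This includes the second filter of [7], and also the filter which stores every infeasible iterate.

**FACT 2.2.** *For all $k$:*

*(i) $x^k\notin\mathcal F_k$.*

*(ii) If $h^k>0$, then $x^{k+1}\notin Q_k$. If $h^k=0$, then $f^{k+1}<f^k$ or $x^{k+1}=x^k$.*

*(iii) $f^{k+1}\le f_0(z^k)\le f^k+Mh^k$.*

Indeed, $x^{k+1}\in\bar{\mathcal F}_k$ is possible only when $x^{k+1}=x^k$ is feasible, and the set $\mathcal F_{k+1}\subset\bar{\mathcal F}_k$ contains no feasible point. Item (iii) uses (A2).

The next two lemmas adapt Lemma 4.2 and Theorem 4.3 of [7], together with the usual counting argument for filters [4, 6]. We give the proofs to make clear that no efficiency is needed.

**LEMMA 2.3.** *For $a\le b$,*

$$f^b-f^a\le\mu\max\{h^j\mid a\le j<b,\ j\text{ is stored}\},$$

*where the maximum of the empty set is zero.*

*Proof.* We first show, by induction on $b-a$, that

$$f^k\ge f^a\ \text{ for } a\le k\le b\quad\Longrightarrow\quad f^b\le f^a+\mu h^a.\tag{2.1}$$

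Let $a<b$. We have $h^k\le(1-\alpha)h^a$ for $a<k\le b$. If $h^a=0$, this holds because all these iterates equal $x^a$, by Fact 2.2(ii). If $h^a>0$, it holds because $a$ is stored, so that $x^k\notin Q_a$. Let $c$ minimize $f^k$ over $a<k\le b$. By the induction hypothesis,

$$f^b\le f^c+\mu h^c\le f^{a+1}+\mu(1-\alpha)h^a\le f^a+\big(M+\mu(1-\alpha)\big)h^a=f^a+\mu h^a .$$

To prove the lemma, we may suppose $f^b>f^a$. Let $j$ minimize $f^k$ over $a\le k\le b$. Then $j<b$, and (2.1) gives $0<f^b-f^a\le f^b-f^j\le\mu h^j$. Since $h^j>0$ and $f^{j+1}\ge f^j$, the index $j$ is stored. □

**LEMMA 2.4.**

*(i) For each $s>0$, only finitely many stored indices have $h^k>s$.*

*(ii) The sequence $(f^k)$ has a limit $f^*$. Along any subsequence with $h^k\to0$, also $f_0(z^k)\to f^*$ and $\tilde f^k\to f^*$.*

*(iii) $\liminf h^k=0$. If the filter is enlarged, then $h^k\to0$.*

*Proof.* Let $i<j$ be stored, with $h^i,h^j\in(s,s/(1-\alpha)]$. Then $h^j>(1-\alpha)h^i$, and $x^j\notin Q_i$ gives $f^j<f^i-\alpha s$. Since $f_0$ is bounded in $X$, each such interval accounts for finitely many stored indices. Since $h$ is bounded in $X$, (i) follows.

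By (i) and Lemma 2.3, $\limsup_k f^k\le f^a+o(1)$ as $a\to\infty$. Hence $(f^k)$ converges. The rest of (ii) follows from Fact 2.2(iii).

By Fact 2.2(ii), each $k$ satisfies $\alpha h^k\le f^k-f^{k+1}$ or $h^{k+1}<(1-\alpha)h^k$. If the first case occurs infinitely often, then $h^k\to0$ along these indices. Otherwise $h^k\to0$ linearly. For an enlarged filter, the indices which are not stored satisfy $\min\{(h^k)^2,\varepsilon_0\}\le f^k-f^{k+1}\to0$, and (i) covers the others. □

**The windows of the filter.** For $t>0$, define the open set

$$W(t)=\{x\mid f_0(x)<f^*-\nu t,\ h(x)<t\}.$$

We say that $t$ is a *window* if $W(t)\cap\mathcal F_k=\emptyset$ for all $k$.

An entry with a very small $h^j$ may end up far below $f^*$ in objective value, and it then closes a long range of values of $t$. For this to happen, however, the iterates must pass below the entry and climb back over it. The climb requires a large infeasibility, and a point with that infeasibility had to be accepted. Such a point reveals a window.

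**THEOREM 2.5.** *Under (A1) and (A2), every run of Algorithm 2.1 has arbitrarily small windows.*

*Proof.* Let $J$ be the set of stored indices with $\tilde f^j<f^*$. No other stored set $Q_j$ can meet $W(t)$. If $J$ is finite, every sufficiently small $t$ is a window, because $h^j>0$ for $j\in J$.

Suppose that $J$ is infinite. By Lemma 2.4, $h^j\to0$ and $\tilde f^j\to f^*$ along $J$. Given $a\in\mathbb N$, we can therefore choose $\ell$ minimizing $\tilde f^j$ over $\{j\in J\mid j\ge a\}$. Put $t=h^\ell$. This number is positive and tends to zero as $a\to\infty$. We show that it is a window.

First we claim that

$$f^k\ge\tilde f^\ell\quad\text{for all }k>\ell.\tag{2.2}$$

Suppose not. Since $f^k\to f^*>\tilde f^\ell$, the sequence $(f^k)_{k>\ell}$ attains its minimum, and does so for the last time at some index $c$. Then $f^{c+1}>f^c$, so $h^c>0$ and $c$ is stored. But $\tilde f^c<f^c<\tilde f^\ell$, which contradicts the choice of $\ell$.

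For $k>\ell$ we have $x^k\notin Q_\ell$, so (2.2) forces $h^k<(1-\alpha)t$. By Lemma 2.3 and Fact 2.2(iii),

$$f^*\le f^{\ell+1}+\mu(1-\alpha)t\le f^\ell+\mu t=\tilde f^\ell+\nu t .$$

Hence every $x\in W(t)$ satisfies

$$f_0(x)<\tilde f^\ell<f_0(x^\ell),\qquad h(x)<h(x^\ell).$$

If $j\in J$ and $j\ge\ell$, then $\tilde f^j\ge\tilde f^\ell$, so $x\notin Q_j$. If $j\in J$ and $j<\ell$, then $x\in Q_j$ would imply $x^\ell\in Q_j$, contrary to Fact 2.2(i). □

**Remark.** The constant $\nu$ cannot be reduced. Take $f_0(x)=x_1$, the constraint $x_2=0$, and $0<\theta<1-\alpha$. The points $x^k=\theta^k(-M/(1-\theta),\,1)$, with $z^k=x^{k+1}$, form a run satisfying (A1) and (A2), with $f^*=0$. Given a small $t$, choose $j$ with $(1-\alpha)\theta^j<t\le(1-\alpha)\theta^{j-1}$. The corner of $Q_j$ has $h<t$ and

$$f_0\le-\Big(\alpha+\frac{M}{1-\theta}\Big)\frac{\theta}{1-\alpha}\,t .$$

The coefficient of $-t$ tends to $\nu$ as $\theta\to1-\alpha$.

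## 3. Internal algorithms

A backtracking procedure tries every scale, up to a factor two. We now show that this is enough to find the windows.

**The trust region step.** Assume (A3). Let $B_k$ be symmetric matrices with $\|B_k\|\le\beta$. For a step $d$ from $z^k$, put

$$pred=-\nabla f_0(z^k)^Td-\tfrac12d^TB_kd,\qquad ared=f_0(z^k)-f_0(z^k+d).$$

Fix $\eta\in(0,1)$ and $0<\xi\le1/(2+2\beta)$. The following is essentially Algorithm 3.2 of [7].

**ALGORITHM 3.1.** *Trust region step.*

Data: an initial radius $\Delta=\Delta_k^0>0$. If $\chi^k=0$, set $x^{k+1}=z^k$. Otherwise repeat:

- Find $d$ with $\|d\|\le\Delta$, $z^k+d\in L(z^k)$ and $pred\ge\xi\chi^k\min\{\chi^k,\Delta\}$.
- If $z^k+d\notin\bar{\mathcal F}_k$ and $ared>\eta\,pred$, set $x^{k+1}=z^k+d$ and exit. Otherwise halve $\Delta$.

Since $-\nabla f_0(z)^Td_c(z)\ge\|d_c(z)\|^2$, one admissible choice is $d=\min\{1,\Delta/\chi^k\}\,d_c(z^k)/(1+\beta)$.

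**LEMMA 3.2.** *Assume (A3). There are $\kappa>0$ and a nondecreasing function $\omega$, with $\omega(\Delta)\to0$ as $\Delta\to0$, such that every trial step with $\Delta\le1$ satisfies*

$$|ared-pred|\le\omega(\Delta)\Delta,\qquad h(z^k+d)\le\kappa h^k+\omega(\Delta)\Delta .$$

*If the gradients are Lipschitz on bounded sets, one can take $\omega(\Delta)=\Lambda\Delta$ for a constant $\Lambda$.*

*Proof.* The gradients are uniformly continuous within distance one of $X$. So the linearization error of each $f_i$ is at most $\omega_0(\Delta)\Delta$, where $\omega_0$ is their common modulus of continuity. Together with $\|B_k\|\le\beta$, this gives the first bound. For each constraint, the definition of $L(z^k)$ gives $|f_i^+(z^k+d)|\le|f_i^+(z^k)|+\omega_0(\Delta)\Delta$. The second bound follows from the equivalence of norms and $h(z^k)\le h^k$. □

In particular, $ared>\eta\,pred>0$ for small $\Delta$. Such steps also avoid the closed set $\mathcal F_k$, which does not contain $z^k$. They avoid $Q_k$ for the same reason if $h^k>0$, and because they reduce $f_0$ if $h^k=0$. So Algorithm 3.1 terminates.

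**LEMMA 3.3.** *Assume (A3), and let iteration $k$ use Algorithm 3.1, with $\chi^k\ge\epsilon>0$. Let $r>0$ satisfy*

$$2r\le\min\{1,\epsilon,\Delta_k^0\},\qquad\omega(2r)<(1-\eta)\xi\epsilon.\tag{3.1}$$

*Suppose that $\bar{\mathcal F}_k$ contains no point $y$ with*

$$f_0(y)<f_0(z^k)-\eta\xi\epsilon r,\qquad h(y)\le\kappa h^k+2r\,\omega(2r).\tag{3.2}$$

*Then $f_0(z^k)-f^{k+1}>\eta\xi\epsilon r$.*

*Proof.* One of the radii $\Delta=2^{-j}\Delta_k^0$ lies in $[r,2r)$. If it is reached, then $pred\ge\xi\epsilon\Delta$, and Lemma 3.2 gives $ared>\eta\,pred\ge\eta\xi\epsilon r$. The trial point satisfies (3.2), so it is accepted. Thus the accepted radius is at least $r$, and the accepted step has $ared>\eta\,pred\ge\eta\xi\epsilon r$. □

Fix $\Delta_{\min}>0$. Iteration $k$ is a *spacer iteration* if it uses Algorithm 3.1 with $\Delta_k^0\ge\Delta_{\min}$. All other iterations take free steps.

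**THEOREM 3.4.** *Assume (A1)–(A3), and let $\mathcal K$ be an infinite set of spacer iterations.*

*(i) If $h^k\to0$ along $\mathcal K$, then $\chi^k\to0$ along $\mathcal K$.*

*(ii) If the filter is enlarged, every accumulation point of $(z^k)_{k\in\mathcal K}$ is stationary.*

*Proof.* Suppose that (i) fails. Passing to a subset, we have $\chi^k\ge\epsilon>0$ for $k\in\mathcal K$. For $t>0$, put $r=2\nu t/(\eta\xi\epsilon)$. By Theorem 2.5 we can fix a window $t$ so small that (3.1) holds for all $k\in\mathcal K$ and $2r\,\omega(2r)<t/2$.

By Lemma 2.4(ii), for large $k\in\mathcal K$,

$$f_0(z^k)<f^*+\nu t,\qquad\kappa h^k<t/2,\qquad\tilde f^k>f^*-\nu t .$$

The first two inequalities place every point satisfying (3.2) in $W(t)$. The third shows that $W(t)$ misses $Q_k$, and hence $\bar{\mathcal F}_k$. Lemma 3.3 gives $f_0(z^k)-f^{k+1}>2\nu t$. This is impossible, because both terms tend to $f^*$.

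Item (ii) follows from (i), Lemma 2.4(iii) and $h(z^k)\le h^k$. □

For example, the Jacobians used in the optimality phase may be refreshed as rarely as one wishes, as long as a spacer step follows each of infinitely many refreshes. The simplified step of [7, Sec. 4.3] uses, at every iteration, Jacobians from a point within $O(h^k)$ of $z^k$.

**Random spacer steps.** Suppose that the run is random. Let $(\mathcal G_k)$ be a filtration such that the history up to the computation of $z^k$ is $\mathcal G_k$-measurable. Let $S_k\in\mathcal G_{k+1}$ be the event that $k$ is a spacer iteration. Following the treatment of probabilistic models in [2], assume that

$$\Pr(S_k\mid\mathcal G_k)\ge p>0\quad\text{for all }k.\tag{3.3}$$

The number $p$ may be arbitrarily small and unknown.

**COROLLARY 3.5.** *Assume (A3) and (3.3), and let (A1) and (A2) hold almost surely. Then almost surely $(z^k)$ has a stationary accumulation point. If the filter is enlarged, then almost surely $h^k\to0$ and $\chi^k\to0$.*

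*Proof.* Lévy's extension of the Borel-Cantelli lemma [17, Sec. 12.15] states that events $E_k\in\mathcal G_{k+1}$ occur infinitely often, almost surely, on the set where $\sum_k\Pr(E_k\mid\mathcal G_k)=\infty$. Apply it to $S_k\cap\{\chi^k\ge1/i,\ h^k\le1/j\}$ for all positive integers $i,j$.

Outside a null set, a subsequence with $h^k\to0$ and $\chi^k\ge1/i$ then yields, by a diagonal choice, another such subsequence made of spacer iterations. Theorem 3.4(i) excludes this. So $\chi^k\to0$ along every subsequence with $h^k\to0$, and Lemma 2.4(iii) completes the proof. □

**The line search step.** The windows also control directions which are neither tangential nor related to the gradient.

**ALGORITHM 3.6.** *Line search step.*

Data: any $d^k\in\mathbb R^n$. Take the largest $\lambda\in\{1,2^{-1},\dots,2^{-k}\}$ such that

$$z^k+\lambda d^k\notin\bar{\mathcal F}_k,\qquad f_0(z^k+\lambda d^k)\le f_0(z^k)-\lambda^2,$$

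and set $x^{k+1}=z^k+\lambda d^k$. If there is none, set $x^{k+1}=z^k$.

The next theorem does not use (A3). It says that no limit of search directions is a descent direction for the merit function $f_0+2\nu h$, although the algorithm never forms this function.

**THEOREM 3.7.** *Assume (A1) and (A2). Let $\mathcal K$ be an infinite set of iterations using Algorithm 3.6, along which $h^k\to0$, $z^k\to\bar x$ and $d^k\to\bar d$. If $f_0$ and $h$ have finite one-sided derivatives at $\bar x$ in the direction $\bar d$, then*

$$f_0'(\bar x;\bar d)+2\nu\,h'(\bar x;\bar d)\ge0 .$$

*Proof.* We have $h(\bar x)=0$ and $f_0(\bar x)=f^*$. If the inequality fails, choose $b>h'(\bar x;\bar d)\ge0$ with $f_0'(\bar x;\bar d)<-2\nu b$. For all small $\lambda>0$,

$$h(\bar x+\lambda\bar d)<b\lambda,\qquad f_0(\bar x+\lambda\bar d)<f^*-2\nu b\lambda<f^*-\lambda^2 .$$

Fix a sufficiently small window $t$, and $\lambda=2^{-i}$ with $t/2<b\lambda\le t$. Then $\bar x+\lambda\bar d\in W(t)$.

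For large $k\in\mathcal K$, continuity gives $z^k+\lambda d^k\in W(t)$ and $f_0(z^k+\lambda d^k)<f_0(z^k)-\lambda^2$. Also $\tilde f^k>f^*-\nu t$, so this point is not in $\bar{\mathcal F}_k$. The accepted step length is therefore at least $\lambda$, and $f_0(z^k)-f^{k+1}\ge\lambda^2$. This contradicts Lemma 2.4(ii). □

As an application we treat a coordinate search, in which no single iteration is required to be efficient.

**COROLLARY 3.8.** *Assume (A1)–(A3), $\mathcal I=\emptyset$, $\|z^k-x^k\|=O(h^k)$, and an enlarged filter. Let every iteration use Algorithm 3.6, with $d^k$ the projection onto $\ker A_{\mathcal E}(z^k)$ of one of the vectors $\pm e_1,\dots,\pm e_n$, taken in cyclic order. Then every accumulation point $\bar x$ of $(z^k)$ at which $A_{\mathcal E}$ has full row rank is a KKT point.*

*Proof.* We have $h^k\to0$ and $\|x^{k+1}-z^k\|^2\le f_0(z^k)-f^{k+1}\to0$. So $\bar x$ is feasible, $\|z^{k+1}-z^k\|\to0$, and $\bar x$ is an accumulation point in each residue class modulo $2n$. The projectors converge to the projector $\Pi$ onto $\ker A_{\mathcal E}(\bar x)$ as $z^k\to\bar x$, and $h'(\bar x;\pm\Pi e_i)=0$. Theorem 3.7 gives $\pm\nabla f_0(\bar x)^T\Pi e_i\ge0$ for all $i$. Hence $\Pi\nabla f_0(\bar x)=0$. □

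## 4. Improvements

Sec. 5 will show that Theorem 3.4 has no rate. The obstruction is an entry of very small infeasibility over which the iterates have climbed. We now discard such entries. Define

$$K(s)=\frac{\log(3+1/s)}{1-\alpha},\qquad\rho(s)=sK(s)\quad(s>0),\qquad\rho(0)=0 .$$

The function $\rho$ is increasing, and $\rho(s)>s/(1-\alpha)$ for $s>0$. The *modified algorithm* is Algorithm 2.1 with the following rule.

*Filter update.* If $h^k=0$, set $F_{k+1}=F_k$. Otherwise set

$$F_{k+1}=\{j\in F_k\mid\rho(h^j)\ge h^k\}\cup\{k\}.$$

This rule uses no constant of the problem and no target accuracy. Unlike the usual elimination of dominated entries, it can shrink the forbidden set.

Fact 2.2 and Lemmas 3.2 and 3.3 are unaffected. Lemma 2.3 also remains true. Indeed, in the proof of (2.1), the inequality $h^k<(1-\alpha)h^a$ prevents $a$ from being discarded at iteration $k$, so by induction $a\in F_k$ for $a<k\le b$.

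Let $D=\max_Xf_0-\min_Xf_0$ and $\bar h=\max\{1,\max_Xh\}$. For $s>0$, put

$$U(s)=\sum_{k:\ h^k>s}h^k .$$

**LEMMA 4.1.** *For the modified algorithm and each $\gamma>0$, we have $U(s)\le Cs^{-\gamma}$ for $0<s\le1$, where $C$ depends only on $\gamma,\alpha,M,D$ and $\bar h$.*

*Proof.* Let $J(s)=\{k\mid s<h^k\le s/(1-\alpha)\}$, and let $i<j$ be consecutive elements of this set. If $i\in F_j$, then $x^j\notin Q_i$ gives $\alpha h^i<f^i-f^j$.

Otherwise $i$ has been discarded, and $\hat h=\max\{h^k\mid i<k<j\}$ satisfies $\hat h>\rho(h^i)\ge\max\{h^i,\rho(s)\}$. Lemma 2.3 gives $f^j-f^i\le\mu\hat h$, and hence $\alpha h^i\le f^i-f^j+\nu\hat h$. In both cases,

$$\alpha h^i\le f^i-f^j+\nu\sum_{i<k<j,\ h^k>\rho(s)}h^k .$$

Sum over any finite initial part of $J(s)$, bounding the last term by $\bar h$. With $V=1+U$ and $C_0=\bar h+(D+\nu)/\alpha$, we obtain

$$\sum_{k\in J(s)}h^k\le C_0\,V(\rho(s)).\tag{4.1}$$

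In particular, $V(s)\le(1+C_0)V(s/(1-\alpha))$. Since $V=1$ on $[\bar h,\infty)$, each value $V(s)$ has a finite bound depending only on $s,\alpha,M,D$ and $\bar h$.

The indices with $s<h^k\le\rho(s)$ are covered by $N(s)=\lceil\alpha^{-1}\log K(s)\rceil$ sets $J(s')$ with $s'\ge s$. By (4.1),

$$V(s)\le\big(1+C_0N(s)\big)V(\rho(s)).$$

Since $K(s)\to\infty$ as $s\to0$, there is $s_0>0$ such that $1+C_0N(s)\le K(s)^\gamma$ for $s\le s_0$. For these $s$,

$$s^\gamma V(s)\le\rho(s)^\gamma V(\rho(s)).$$

Iterating until the argument exceeds $s_0$ gives $s^\gamma V(s)\le\rho(s_0)^\gamma V(s_0)$. For $s_0<s\le1$ we have $s^\gamma V(s)\le V(s_0)$. □

**THEOREM 4.2.** *Consider the modified algorithm under (A1)–(A3), with gradients which are Lipschitz on bounded sets. For each $\sigma>0$ there is $C$ such that, for every $\epsilon\in(0,1]$, at most $C\epsilon^{-2-\sigma}$ spacer iterations fail to satisfy*

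$$h^k\le\epsilon^2\quad\text{and}\quad\chi^k\le\epsilon.\tag{4.2}$$

*The constant depends only on $\sigma$, the problem, $X$, $M$ and the parameters $\alpha,\beta,\eta,\xi,\Delta_{\min}$. It does not depend on the free steps or on their number.*

*Proof.* Choose $\theta\in(1/2,1)$ and $\gamma>0$ with $2(1+\gamma)/(2\theta-1)\le2+\sigma$. Put

$$r=c\,\epsilon^{1/(2\theta-1)},\qquad t=r^2,$$

where $c\in(0,1)$ will be chosen independently of $\epsilon$. Then $r\le c\epsilon$, $t\le\epsilon^2$ and $\epsilon r=c^{1-2\theta}t^\theta$.

At most $U(t)/t$ iterations have $h^k>t$. It remains to count the spacer iterations with $h^k\le t$ and $\chi^k>\epsilon$. Let $k$ be one of them.

If $j\in F_k$, then $h^i\le\rho(h^j)$ for $j\le i<k$, because $j$ has not been discarded. Lemma 2.3 gives

$$\tilde f^j\ge f^k-\nu\rho(h^j),$$

and this also holds for $j=k$. Suppose that $y\in Q_j$, with $j\in F_k\cup\{k\}$, satisfies the second inequality in (3.2). Then $(1-\alpha)h^j\le(\kappa+4\Lambda)t$. Hence $\nu\rho(h^j)\le C_1t^\theta$, with $C_1$ independent of $c$ and $\epsilon$. By (A2),

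$$f_0(y)\ge f^k-C_1t^\theta\ge f_0(z^k)-(C_1+M)t^\theta .$$

Fix $c$ so small that (3.1) holds and $\eta\xi c^{1-2\theta}\ge C_1+M+\mu+1$. Then $y$ violates the first inequality in (3.2). So Lemma 3.3 applies, and

$$f^k-f^{k+1}>\eta\xi\epsilon r-Mt\ge(\mu+1)t .$$

Let $k_1<\dots<k_N$ be such iterations. By Lemma 2.3, the increase between two of them satisfies

$$f^{k_{i+1}}-f^{k_i+1}\le\mu t+\mu\sum_{k_i<k<k_{i+1},\ h^k>t}h^k .$$

Summing, we get $N(\mu+1)t\le D+N\mu t+\mu U(t)$, that is, $N\le(D+\mu U(t))/t$. By Lemma 4.1, the total count is $O(t^{-1-\gamma})=O(\epsilon^{-2-\sigma})$. □

Suppose in addition that (3.3) holds, with $X$ and $M$ not random, and let $T$ be the first index satisfying (4.2). Since $\{T>k\}\in\mathcal G_k$,

$$p\,\mathbb E[T]\le\sum_k\Pr(\{T>k\}\cap S_k)\le C\epsilon^{-2-\sigma}.$$

The exponent $2$ is that of the gradient method, and of inexact restoration with a merit function and efficient steps throughout [3]. We do not know whether $\sigma$ can be removed.

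## 5. An example

Write $x=(v,x_3)\in\mathbb R^2\times\mathbb R$ and consider

$$\text{minimize } x_3\quad\text{subject to}\quad\|v\|^2-x_3=0,\tag{5.1}$$

with $h(x)=|\,\|v\|^2-x_3|$. The constraint gradient never vanishes, and the origin is the only stationary point. We use Algorithm 2.1, with any $\alpha$ and any storage rule allowed in Sec. 2.

The feasibility phase is $z^k=(v^k,w^k)$, where $w^k=\|v^k\|^2$ is called the *level*. Thus $\|z^k-x^k\|=h^k$, and (A2) holds with $M=1$.

A step into $L(z^k)$ has the form $(q,2q^Tv^k)$. We describe it by the pair $(g,s)=(-2q^Tv^k,\|q\|^2)$, so that

$$f^{k+1}=w^k-g,\qquad h^{k+1}=s,\qquad w^{k+1}=w^k-g+s .$$

For $w^k>0$, every pair with $0\le g\le2\sqrt{w^ks}$ can be realized.

In Algorithm 3.1 we take $B_k=0$ and minimize the model exactly. The trial step of radius $\Delta$ then has

$$s=\frac{\Delta^2}{1+4w^k},\qquad g=ared=pred=\chi^k\Delta,\qquad\chi^k=\sqrt{\frac{4w^k}{1+4w^k}} .$$

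For $w^k\ge1$ we have $0.8<\chi^k<1$, and a trial point is rejected only if it is forbidden.

Say that iteration $k$ is *$a$-clear* if $\bar{\mathcal F}_k$ contains no point with $f_0\le w^k-a$ and $h\le a$. If $x^0$ is feasible, iteration $0$ is $a$-clear for every $a>0$.

**LEMMA 5.1.** *Let iteration $k$ be $a$-clear, with $1+a\le w^k\le\bar w$. Put $u=w^k-a$ and $t=(1-\alpha)a/6$, and let $N\in\mathbb N$. For all sufficiently small $\tau>0$, and $\tau'=(1-\alpha)\tau$, the five free steps*

$$(g,s)=(2a,a),\quad(0,\tau),\quad(0,0),\quad(2\tau,t),\quad(0,0)$$

*are admissible. Let them be followed by at most $N$ executions of Algorithm 3.1, with initial radii in $[\sqrt{\tau'},t/4]$. Then:*

*(i) Each execution accepts a radius in $[\sqrt{\tau'},\sqrt{(1+4\bar w)\tau}\,]$, and the level stays in $[u+t/2,u+t]$.*

*(ii) Each of these iterations $l$ satisfies $f^l-f^{l+1}\ge\frac12\sqrt{H_l}$.*

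*(iii) The iteration which follows them is $3t$-clear.*

*(iv) The total displacement of $v$, summed over all these steps, is at most $3\sqrt a+a$.*

*Proof.* Take $\tau$ smaller than all positive $h^j$ with $j\le k$, and so small that

$$3\tau<0.8\sqrt{\tau'},\qquad\tau+N\sqrt{(1+4\bar w)\tau}\le t/2.\tag{5.2}$$

The pairs $(f_0,h)$ at $x^{k+1},\dots,x^{k+5}$ are

$$(u-a,a),\quad(u,\tau),\quad(u+\tau,0),\quad(u-\tau,t),\quad(u+t-\tau,0).$$

The third and fifth points equal the restored points, which is always allowed. The other three avoid $\bar{\mathcal F}_k$, because iteration $k$ is $a$-clear. The second and fourth avoid $Q_{k+1}$, because $\tau<t<(1-\alpha)a$. The fourth avoids $Q_{k+2}$ and $Q_{k+3}$, because $u-\tau<u-\alpha\tau$. So the steps are admissible. The index $k+2$ must be stored, and

$$Q_{k+2}=\{x\mid f_0(x)\ge u-\alpha\tau,\ h(x)\ge\tau'\}.$$

We claim that, for $l\ge k+5$ and until the executions end,

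$$h^l<\tau,\qquad w^l\in[u+t/2,u+t],\qquad\tilde f^j>w^l\ \text{ for }k+5\le j<l.\tag{5.3}$$

This holds for $l=k+5$. Assume it for $l$, and note that $\tilde f^l=w^l-(1+\alpha)h^l>w^l-2\tau$. A trial step with $\Delta\in[\sqrt{\tau'},t/4]$ has $3\tau<0.8\sqrt{\tau'}<g<t/4$.

If $s\ge\tau'$, the trial point lies in $Q_{k+2}$ and is rejected. In this case $\Delta^2\ge5\tau'$, so the halved radius is still at least $\sqrt{\tau'}$.

If $s<\tau'$, the point avoids all stored sets $Q_j$ with $j\le k+4$, by its infeasibility. It avoids $Q_{k+5},\dots,Q_l$ because its objective value is less than $w^l-3\tau$. So it is accepted, and its radius lies in the interval given in (i). Moreover,

$$w^l-\sqrt{(1+4\bar w)\tau}\le w^{l+1}<w^l-2\tau<\tilde f^l .$$

With (5.2), this proves (5.3) for $l+1$, and hence (i).

Since $f^l\ge u$, the entry $k+2$ gives $H_l\le\tau'$. Also $f^l-f^{l+1}=g-h^l\ge0.8\sqrt{\tau'}-\tau\ge\frac12\sqrt{\tau'}$, which proves (ii).

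For (iii), let $l$ be the iteration which follows. A point with $f_0\le w^l-3t\le u-2t$ and $h\le3t$ avoids $\bar{\mathcal F}_k$, because iteration $k$ is $a$-clear. It avoids $Q_{k+1}$, because $3t<(1-\alpha)a$. It avoids $Q_j$ for $k+2\le j\le l$, because $\tilde f^j>u-2t$.

Finally, the displacement is at most $\sqrt a+\sqrt\tau+\sqrt t+N\sqrt\tau\le3\sqrt a+a$. □

**THEOREM 5.2.** *Consider problem (5.1), with any $\alpha$ and any storage rule allowed in Sec. 2.*

*(i) Given $\Delta_{\min}>0$, there are a point $x^0$ and a compact set $X$ such that, for every $N$, some run in $X$ begins with five free steps followed by $N$ spacer iterations with $\chi^k>0.8$.*

*(ii) Let the initial radius in the $j$-th execution of Algorithm 3.1 be given by one of these rules:*

- *(a) it is $\delta_j$, where $(\delta_j)$ is any prescribed positive sequence tending to zero;*
- *(b) it is $\delta_1$ for $j=1$, and afterwards twice the radius accepted in the previous execution.*

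*Then, for any positive integers $N_1',N_2',\dots$, some run converges to a feasible non-stationary point and has the following form. Its $i$-th block consists of five free steps and then $N_i\ge N_i'$ executions of Algorithm 3.1, each satisfying (1.1) with $c=1/2$.*

*Proof.* Put $t_i=(1-\alpha)a_i/6$ and $a_{i+1}=3t_i\le a_i/2$. Choose $a_1$ so that $t_1/4$ is at least $\Delta_{\min}$ in (i), at least $\sup_j\delta_j$ in (a), and at least $\delta_1$ in (b). Start at a feasible point with level $\bar w=1+2a_1$.

For (i), apply Lemma 5.1 once, with all initial radii equal to $\Delta_{\min}$ and $\sqrt\tau\le\Delta_{\min}$. Continue the run with $x^{k+1}=z^k$. The levels and the infeasibilities are bounded independently of $N$.

For (ii), apply the lemma successively with $a=a_1,a_2,\dots$. By induction, block $i$ starts at an $a_i$-clear iteration with level in $[1+2a_i,\bar w]$. It remains to keep the initial radii in the required interval.

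In case (a), choose $N_i\ge N_i'$ so large that $\delta_j\le t_{i+1}/4$ for $j>N_1+\dots+N_i$. Then choose $\sqrt{\tau_i}$ below the finitely many $\delta_j$ used in block $i$.

In case (b), take $N_i=N_i'$. Choose $\sqrt{\tau_i}$ below the first initial radius of the block, and such that $2\sqrt{(1+4\bar w)\tau_i}\le t_{i+1}/4$. By Lemma 5.1(i), the other initial radii of the block lie in the required interval, and the first one of the next block is at most $t_{i+1}/4$.

Since $\sum_i(3\sqrt{a_i}+a_i)<\infty$, the sequence $(v^k)$ converges. All levels are at least $1$, and $h^k\to0$. So $(x^k)$ converges to a feasible point other than the origin. □

Theorems 3.4 and 5.2 give an exact criterion. Suppose that the filter is enlarged and that Algorithm 3.1 is executed infinitely often, with prescribed initial radii $\delta_j$. *A stationary accumulation point of $(z^k)$ is guaranteed, for all problems and runs satisfying (A1)–(A3), if and only if $\limsup_j\delta_j>0$.* Divergence of $\sum_j\delta_j$ is not enough.

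**Remark.** The objective values kept in the filter are also essential. Suppose that each stored $Q_j$ is replaced by $\{x\mid h(x)\ge(1-\alpha)h^j\}$, so that the filter reduces to an upper bound on $h$, in the spirit of the funnel methods discussed in [9].

In (5.1), from an infeasible iterate, the steps $(0,\tau)$ and $(0,0)$ are admissible for small $\tau$. They force $\|q\|^2<\tau$ at all later iterations. Together with $N\ge1$ spacer steps, they move $v$ by at most $(N+1)\sqrt\tau$ and end at an infeasible point. Repeating this with rapidly decreasing $\tau$ gives a run which converges to a feasible point with $v$ as close to $v^0$ as we wish. Thus Theorem 3.4 fails for this variant, even with a constant initial radius.
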